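# Characterizing Interactive Learning with Hindsight Instruction Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning from hindsight instruction, an agent responds to a context and an instruction, and a teacher replies with an instruction that fits the response. Misra, Pacchiano and Schapire (2024) bounded the regret for finite classes of low-rank teachers with known features, and asked what is possible under weaker assumptions. We determine exactly which teacher classes admit sublinear regret. The class may be infinite, the response space may be infinite, and contexts and instructions are chosen adaptively. The condition is finiteness of a covering number that does not depend on the horizon. With finitely many responses, or known low-rank features, it is equivalent to finiteness of a scale-sensitive tree dimension, which also determines the sample complexity up to polynomial factors. A special case characterizes the learnability of realizable contextual bandits with adversarial contexts. We deduce that feedback of bounded length never makes a class learnable unless one-bit rewards already do, and we give nearly tight bounds on how many samples it can save. For classes that are convex within each context, the covering number and the decision-estimation coefficient together determine the sample complexity up to a polynomial, at any rank.

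## 1 Introduction

It is often easier to describe what an agent did than to demonstrate what it should have done. A person who cannot steer a robot can still say that it walked to the kitchen. Hindsight labeling uses such descriptions as training data (Andrychowicz et al., 2017; Nguyen et al., 2021). Since a description carries more information than a score, one hopes that it also solves problems that rewards cannot.

Misra, Pacchiano and Schapire (2024) formalized this setting as *Learning from Hindsight Instruction* (LHI). They showed that regret can grow with the number of responses. They removed this dependence for low-rank teachers with known response features and a finite model class. They left open the case of unknown features and, more broadly, general function approximation, for which they suggested the decision-estimation coefficient (DEC) of Foster et al. (2021).

We address two questions behind that program. *Which teacher classes can be learned? How much better than a reward can a description be?*

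LHI contains realizable contextual bandits with adversarial contexts, and to our knowledge the first question was open even there. The usual algorithms estimate the whole model, which is not necessary for acting well. Lower bounds face a different obstacle: a label received in one context can reveal the right response in any other.

We first prove a lower bound that holds whatever the labels reveal. Any successful agent can be turned into a *committee* of agents that receive no feedback, one of which has small regret. The size of the committee does not depend on the horizon. We then show how to aggregate a committee using only rewards. These two steps identify the limiting average regret of every class, and show that it is the same under both kinds of feedback.

We next give a combinatorial form of the condition. Suppose the reward vectors of each task span at most $d$ dimensions, as they do with $d$ responses or with known features of rank $d$. We define a *gap dimension* $\mathsf D$ and show that, ignoring accuracy parameters, the sample complexity lies between $\mathsf D/\log|\mathcal X|$ and $d^2\mathsf D$. Here $\log|\mathcal X|$ is the length of an instruction. We also show that one label is worth at most about $d\log|\mathcal X|$ rewards. Both this factor and the factor $d^2$ are tight up to logarithms. When the agent has no prior knowledge of the language, the dependence on $|\mathcal X|$ disappears.

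Finally, for classes that are convex within each context, we characterize the sample complexity up to a polynomial using the committee size and the DEC. All of our results are statistical, and we do not claim computational efficiency. Section 7 compares them with earlier work.

## 2 Preliminary and Overview

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta(\mathcal U)$ for the distributions on a countable set $\mathcal U$, and $\mathrm{co}$ for the convex hull. Logarithms are natural. The squared Hellinger distance is $h^2(p,q)=1-\sum_u\sqrt{p(u)q(u)}$. Functions of a response extend to distributions over responses by averaging. All random choices are discrete.

**Interactive Learning from Hindsight Instruction.** The context space $\mathcal S$ is arbitrary, the response space $\mathcal Y$ is countable, and the instruction space $\mathcal X$ is finite with $|\mathcal X|\ge2$. A *task* is a pair $z=(s,x)$ from a known set $\mathcal Z\subseteq\mathcal S\times\mathcal X$. A *teacher* is a conditional distribution $P(\cdot\mid y,s)\in\Delta(\mathcal X)$. The agent knows a class $\mathcal P$ containing the teacher.

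> **Protocol 1.** For $t=1,\dots,T$:
> 1. The world, which knows $P$ and the past, presents a task $z_t=(s_t,x_t)$.
> 2. The agent chooses a response $y_t\in\mathcal Y$.
> 3. The teacher draws a label $x'_t\sim P(\cdot\mid y_t,s_t)$.
> 4. Under *hindsight feedback* the agent sees $x'_t$. Under *reward feedback* it sees only $\mathbf 1\{x'_t=x_t\}$.

Misra et al. (2024) study hindsight feedback with $\mathcal Z=\mathcal S\times\mathcal X$. Taking $\mathcal X=\{A,B\}$ and $\mathcal Z=\mathcal S\times\{A\}$ gives realizable contextual bandits with Bernoulli rewards. Rewards in $[0,1]$ reduce to this case by randomized rounding.

**Computing Regret.** For $z=(s,x)$, let

$$r_P(z,y)=P(x\mid y,s),\qquad \mathrm{gap}_P(z,y)=\sup_{y'}r_P(z,y')-r_P(z,y).$$

The regret is $\sum_{t\le T}\mathrm{gap}_P(z_t,y_t)$. Let $R_H(T)$ and $R_R(T)$ be its minimax expected values under hindsight and reward feedback. The class is *learnable* if the minimax regret is $o(T)$. The sample complexity is

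$$n_H(\epsilon)=\min\{n\ge1:R_H(n)\le\epsilon n\},$$

and $n_R$ is defined in the same way. Clearly $R_H\le R_R$. In proofs we treat infima over strategies as attained. Otherwise one adds an arbitrarily small slack and lets it vanish.

**Complexity Measures.** The first measure is a randomized sequential covering number.

**Definition 1 (Committee number).** A *committee of size $k$* is a randomized rule that reads each task and announces $p^1_t,\dots,p^k_t\in\Delta(\mathcal Y)$, one distribution per member. It receives no feedback. The world sees its past announcements. Its regret is $\min_j\sum_{t\le T}\mathrm{gap}_P(z_t,p_t^j)$. For $\epsilon\geq 0$, let $\mathsf k(\epsilon)$ be the least $k$ for which the minimax expected regret of such committees is at most $\epsilon T$ for every $T$. It is infinite if there is no such $k$.

The second measure is a shattering dimension.

**Definition 2 (Gap dimension).** An *$\epsilon$-gap tree* of depth $m$ is a finite rooted tree with all leaves at depth $m$. Each edge carries a vector $\ell\in[0,1]^{\mathcal Y}$. Each internal node carries a task and a distribution over its outgoing edges, under which $\mathbb E\,\ell(y)\ge\epsilon$ for every $y$. The tree is *shattered* if, for every path $(z_1,\ell_1),\dots,(z_m,\ell_m)$ from the root to a leaf, some $P\in\mathcal P$ satisfies

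$$\mathrm{gap}_P(z_t,y)\ge\ell_t(y)\quad\text{for all }t\text{ and }y.$$

Let $\mathsf D(\epsilon)$ be the supremum of the depths of shattered $\epsilon$-gap trees.

Both measures depend only on the gaps. For noiseless binary classification, $\mathsf D(\epsilon)$ is the Littlestone dimension when $0<\epsilon\le1/2$. If one fixed response is always optimal, then $\mathsf D(\epsilon)=0$ for all $\epsilon>0$, however hard the teacher is to estimate.

We also use the *local rank*

$$d=\sup_{z\in\mathcal Z}\ \dim\mathrm{span}\{r_P(z,\cdot):P\in\mathcal P\}.$$

It is at most $|\mathcal Y|$. If $P(x\mid y,s)=f(x,s)^\top g^\star(y,s)$ with known $g^\star$, it is at most the dimension of $g^\star$. This includes the low-rank model of Misra et al. (2024).

**Theorem 1 (Main result).** *The following hold for every class $\mathcal P$.*

*(a) The limiting average regret is*

$$\lim_{T\to\infty}\frac{R_H(T)}T=\lim_{T\to\infty}\frac{R_R(T)}T=\inf\{\epsilon>0:\mathsf k(\epsilon)<\infty\}.$$

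*If $d<\infty$, it also equals $\inf\{\epsilon>0:\mathsf D(\epsilon)<\infty\}$. Thus $\mathcal P$ is learnable, under either feedback, if and only if $\mathsf k$ is finite at every positive scale. For $d<\infty$ the same holds with $\mathsf D$ in place of $\mathsf k$.*

*(b) If $d<\infty$ and $0<\delta<\epsilon\le1$, then*

$$\frac{2\delta^2\,\mathsf D(\epsilon+\delta)}{\log|\mathcal X|}\ \le\ n_H(\epsilon)\ \le\ n_R(\epsilon)\ \le\ 1+\frac{24\,d(d+1)\,\mathsf D(\epsilon-\delta)}{\delta^2}\log\frac{34}{\delta}.$$

*(c) If $n=n_H(\epsilon)$ is finite and $\delta>0$, then*

$$n_R(\epsilon+\delta)\le1+\frac{6\min\{d,|\mathcal X|^n\}\,n\log|\mathcal X|}{\delta^2}.$$

## 3 Lower Bound in the General Case

We prove the lower bound for feedback more powerful than hindsight labels. An *assisted agent* plays $n$ rounds and receives a message from a helper after each one. The helper knows $P$, may randomize, and may keep private state. Both the agent and the world see the past tasks, responses and messages. We require only that the sequence of $n$ messages always lies in a fixed finite set $\mathcal C$. Hindsight feedback is the case $\mathcal C=\mathcal X^n$. Critiques, corrections and hints of bounded length are also covered.

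Some restriction on messages is necessary, since a long enough message could name the teacher. For hindsight labels, a symmetry condition can replace the restriction on length. Call $\mathcal P$ *symmetric* if $\mathcal Z=\mathcal S\times\mathcal X$ and $\mathcal P$ is closed under permuting $\mathcal X$. This describes an agent that starts with no knowledge of what any instruction means.

**Theorem 2.** *Let $\epsilon\ge0$ and $0<\delta\le1$.*

*(a) If an assisted agent has expected regret at most $\epsilon n$ against every teacher and world, then $\mathsf k(\epsilon)\le|\mathcal C|$. In particular, $\log\mathsf k(\epsilon)\le n_H(\epsilon)\log|\mathcal X|$.*

*(b) $2\delta^2\,\mathsf D(\epsilon+\delta)\le\log\mathsf k(\epsilon)$.*

*(c) If $\mathcal P$ is symmetric and $n=n_H(\epsilon)$, then $\log\mathsf k(\epsilon+\delta)\le4n\log(2n/\delta)$.*

The proof is in Appendix A. For (a), we split a long interaction into $n$ blocks and show the agent one random task from each. Every member of the committee guesses a different sequence of messages, and the member that guesses correctly inherits the agent's average regret. For (b), a random path in a gap tree defeats all members at once. For (c), a symmetric class lets the agent use only equalities between instructions, and these take few bits to describe.

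## 4 Provable Learning in the General Case

We now turn a committee into an agent. We use exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021), in the exponential-moment form of Foster et al. (2022). That form is needed because the best member may depend on the agent's own responses.

**Local Problems.** Each round defines a finite action set $\mathcal A$, a finite outcome set $\mathcal O$, a rewarded outcome $o^\star$, and a family $\mathcal M_t$ of kernels $M:\mathcal A\to\Delta(\mathcal O)$. Member $j$ supplies advice $q_t^j\in\Delta(\mathcal A)$. There are two versions.

- *Reward version.* Here $\mathcal A=[k]$, and action $j$ draws $y_t\sim p^j_t$. The outcome is the reward bit, $o^\star=1$, and $q_t^j$ is the point mass at $j$. The family consists of the kernels $j\mapsto\mathrm{Ber}(r_P(z_t,p^j_t))$ for $P\in\mathcal P$.
- *Hindsight version, for finite $\mathcal Y$.* Here $\mathcal A=\mathcal Y$, $\mathcal O=\mathcal X$, $o^\star=x_t$ and $q_t^j=p_t^j$. The family is $\mathcal P_{s_t}$, where $\mathcal P_s=\{P(\cdot\mid\cdot,s):P\in\mathcal P\}$.

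Write $v_M(a)=M(o^\star\mid a)$. We use the Bayesian form of the DEC,

$$\mathrm{dec}_\gamma(\mathcal M)=\sup_\mu\min_{a\in\mathcal A}\mathbb E_{M\sim\mu}\Big[\max_{a'}v_M(a')-v_M(a)-\gamma\,h^2\big(M(a),\bar M(a)\big)\Big],$$

where $\mu$ ranges over finitely supported priors on $\mathcal M$ and $\bar M=\mathbb E_\mu M$.

**CABIN Algorithm.** The agent keeps weights $w_t$ on the members. It chooses an action together with an *update rule* $W$, which maps each outcome to a fully supported distribution on $[k]$. The objective is

$$\Phi_t(a,W;M,j)=v_M(q_t^j)-v_M(a)-2\gamma\,\mathbb E_{o\sim M(a)}\Big[1-\sqrt{w_t(j)/W(j\mid o)}\Big].$$

> **Algorithm 1. CABIN: Committee Aggregation By INteraction**
>
> Input: a committee of size $k$ and $\gamma>0$. Let $w_1$ be uniform. For $t=1,\dots,T$:
> 1. Give $z_t$ to the committee and form the local problem.
> 2. Choose a finitely supported law for $(a,W)$ that minimizes $\sup_{M\in\mathcal M_t,\,j\in[k]}\mathbb E\,\Phi_t(a,W;M,j)$.
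> 3. Draw $(a_t,W_t)$, take action $a_t$, and observe $o_t$.
> 4. Set $w_{t+1}=W_t(\cdot\mid o_t)$.

**Computational Efficiency.** CABIN does not estimate the teacher. However, it stores one weight per member, and our committees can be exponentially large in the gap dimension. It should be read as a statistical benchmark.

## 5 Theoretical Analysis

Let $\mathrm{dec}_\gamma$ be the supremum of $\mathrm{dec}_\gamma(\mathcal P_s)$ over tasks $(s,x)$, with $o^\star=x$. Define $\overline{\mathrm{dec}}_\gamma$ in the same way from $\mathrm{co}\,\mathcal P_s$.

**Theorem 3 (Regret bound of CABIN).** *If $k=\mathsf k(\epsilon)$ is finite, then*

$$R_R(T)\le\epsilon T+\sqrt{6\min\{d,k\}\,T\log k}.$$

*If $\mathcal Y$ is finite, then also $R_H(T)\le\epsilon T+T\,\overline{\mathrm{dec}}_\gamma+3\gamma\log k$ for every $\gamma>0$.*

A finite class has $\mathsf k(0)\le|\mathcal P|$. So the first bound recovers the rate of Misra et al. (2024) in expectation, using only rewards. For infinite classes, the next result plays the role of Sauer's lemma.

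**Theorem 4.** *If $d<\infty$, $\epsilon>0$ and $0<\delta\le1$, then*

$$\log\mathsf k(\epsilon+\delta)\le(d+1)\,\mathsf D(\epsilon)\log(17/\delta).$$

To prove it, we design a helper that speaks at most $\mathsf D(\epsilon)$ times, each time lowering the dimension of the remaining class. Theorem 2(a) then removes both the helper and the dependence on the horizon. Appendix B proves Theorems 3 and 4.

*Proof of Theorem 1.* Let $\epsilon^\star=\inf\{\epsilon>0:\mathsf k(\epsilon)<\infty\}$. Theorem 2(a) gives $\epsilon^\star\le R_H(n)/n\le R_R(n)/n$ for every $n$. Theorem 3 gives $\limsup_T R_R(T)/T\le\epsilon^\star$. When $d<\infty$, Theorems 2(b) and 4 show that $\mathsf D$ has the same threshold as $\mathsf k$. This proves (a).

Theorem 3 also gives

$$n_R(\epsilon+\delta)\le1+6\min\{d,\mathsf k(\epsilon)\}\,\delta^{-2}\log\mathsf k(\epsilon).\tag{1}$$

Together with Theorem 2(a), this proves (c). The lower bound in (b) combines Theorems 2(a) and 2(b). For the upper bound, apply Theorem 4 at scale $\epsilon-\delta$ and (1) at scale $\epsilon-\delta/2$, each with slack $\delta/2$. ∎

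**Unknown Features.** Consider all teachers of the form $f(x)^\top g(y,s)$, where $g$ belongs to a known class and $f$ is unrestricted. With $\mathcal Z=\mathcal S\times\mathcal X$, this class is symmetric. Theorem 2(c) and (1) then settle when its sample complexity can be independent of the sizes of the spaces.

**Corollary 5.** *For any family of symmetric classes, $n_H(\epsilon)$ is bounded over the family for every $\epsilon>0$ if and only if $\mathsf k(\epsilon)$ is bounded over the family for every $\epsilon>0$. In that case the same holds for $n_R$. The spaces $\mathcal S$, $\mathcal X$ and $\mathcal Y$ may grow without bound within the family.*

**Large Local Rank.** By Theorem 1(c), hindsight feedback with short labels can save exponentially many samples only when $d$ is exponentially large. In that regime $\mathsf k$ determines $n_H$ only up to an exponential. The DEC closes this gap under the following condition.

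**Assumption 1 (Local convexity).** $\mathcal Y$ is finite and $\mathcal P_s$ is convex for every $s$.

The condition concerns one context at a time. The class $\mathcal P$ itself need not be convex. Define the exploration cost $\mathsf E(\epsilon)=\inf\{\gamma>0:\mathrm{dec}_\gamma\le\epsilon\}$.

**Theorem 6.** *Under Assumption 1, for $0<\epsilon\le1$,*

$$\max\Big\{\frac{\log\mathsf k(\epsilon)}{\log|\mathcal X|},\ \frac{\epsilon^3}{16}\,\mathsf E(2\epsilon)\Big\}\ \le\ n_H(\epsilon)\ \le\ 1+\frac9\epsilon\,\mathsf E(\epsilon/3)\log\mathsf k(\epsilon/3).$$

Each factor in the upper bound also appears in the lower bound. The two sides therefore match up to a square, a constant change of scale, and factors polynomial in $1/\epsilon$ and $\log|\mathcal X|$. No factor depends on $|\mathcal Y|$, $|\mathcal S|$ or $|\mathcal P|$.

## 6 Tightness of the Bounds

The following examples show that neither branch of Theorem 1(c) can be substantially improved, and neither can the factor $d^2$ in Theorem 1(b). They all have $\mathcal Z=\mathcal S\times\mathcal X$. The constructions are in Appendix C.

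**Proposition 7.**

*(a) For $K\ge2$, $r\ge1$, $\epsilon\le1/32$ and any prime $q\ge\max\{2r,K\}$, there is a class with $|\mathcal Y|=K$ and $|\mathcal X|=q^2+2$ such that*

$$n_H(\epsilon)\le32r,\qquad n_R(2\epsilon)=\Omega\Big(\frac{K\,r\log|\mathcal X|}{\epsilon^2\log K}\Big).$$

*(b) For $m\ge2$ and $r\ge1$, there is a class with $|\mathcal X|=m+2$, $n_H(1/4)\le4r$ and $n_R(1/2)\ge m^r/2$.*

*(c) For fixed $\epsilon\in(0,1/3)$ and all large $K$, there is a class with $|\mathcal X|=2$ and $|\mathcal Y|=2K$ such that $\mathsf D(\epsilon)=O_\epsilon(1)$ and $n_H(1/3)=\Omega_\epsilon(K^2/\log K)$.*

Part (c) separates this setting from classification with one correct label. There, bandit feedback costs only a factor $\widetilde O(K)$ over the Littlestone dimension (Daniely and Helbertal, 2013).

## 7 Related Work

**Learning from Language Feedback.** The protocol and the low-rank problem are due to Misra et al. (2024). Xu et al. (2025) bound the regret under language feedback by a transfer eluder dimension, and give examples with exponential savings over rewards. Both papers give sufficient conditions for learning. Theorem 1 gives a necessary and sufficient one, and bounds the possible savings. Proposition 7(b) resembles an example of Xu et al.

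**Bandit Learnability.** Hanneke and Wang (2025) and Chen et al. (2024) characterize learnability of stochastic bandits without contexts, through the maximin volume and the fractional covering number. Hanneke and Wang (2026) treat adversarial rewards, also without contexts. Chen et al. combine their covering number with the DEC to obtain a polynomial characterization for convex classes. They also treat i.i.d. contexts, with a lower bound that weakens as the number of contexts grows. These works are the closest to Theorems 1(a) and 6, and we take from them the idea of running a learner on guessed feedback. Our results allow an adaptive world to choose from an arbitrary context space.

**Online Learnability.** Littlestone (1988), Daniely and Helbertal (2013) and A. Raman et al. (2024) characterize online classification under full and bandit feedback. Our trees adapt the sequential minimax dimension of V. Raman et al. (2025), which concerns full information. Building experts by guessing a learner's updates goes back to Ben-David et al. (2009), and V. Raman et al. (2024) combine it with subsampling. Theorem 2(a) carries this method over to arbitrary feedback and adaptive worlds.

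**Contextual Decision Making.** Reductions to online estimation (Foster and Rakhlin, 2020; Foster et al., 2021; Zhu et al., 2022) require the reward function or the model to be predictable, which our conditions do not. Lemma 8 below adapts the argument of Foster et al. (2022), and Lemma 9 adapts that of Russo and Van Roy (2016). We include both proofs for completeness.

## 8 Conclusion

We characterized the teacher classes that can be learned from hindsight instruction, and with them the learnable realizable contextual bandit problems. Descriptions of bounded length and one-bit rewards learn the same classes. Descriptions can be much faster, by an amount that the local rank controls.

Two questions remain. For classes that have large local rank and are not locally convex, our bounds on the sample complexity can be exponentially far apart. We also leave open the computational part of the question of Misra et al. (2024), namely which learnable classes admit efficient algorithms.

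## Appendix A. Lower Bound Proofs

We describe an agent by the conditional law $\pi(\cdot\mid H,z)$ of its response, given its observed history $H$ and the current task. Drawing each response afresh from $\pi$ leaves the law of every interaction unchanged. On impossible histories we let $\pi$ be a fixed distribution.

### A.1 Proof of Theorem 2(a)

First suppose $T=nb$, and split the rounds into $n$ blocks of length $b$. The committee has one member for each $c\in\mathcal C$. It keeps a history $H(c_{<i})$ for each message prefix, starting from the empty history.

In round $t$ of block $i$, member $c$ announces $\pi(\cdot\mid H(c_{<i}),z_t)$. After the block, the committee draws a uniform round $\tau_i$ from it. For each prefix $c_{<i}$ it independently draws

$$y_i(c_{<i})\sim\pi(\cdot\mid H(c_{<i}),z_{\tau_i}).$$

It forms $H(c_{\le i})$ by appending $(z_{\tau_i},y_i(c_{<i}),c_i)$ to $H(c_{<i})$. No feedback is used.

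Fix a teacher and a world. For the analysis only, run the helper alongside the committee. Let $C_i$ be its message after history $H(C_{<i})$, task $z_{\tau_i}$ and response $y_i(C_{<i})$. This does not affect the committee or the world.

The history $H(C)$ has the law of a run of the assisted agent against the following world. That world simulates the original world and the committee. In its round $i$ it presents $z_{\tau_i}$. It uses the agent's response as $y_i(C_{<i})$ and samples the responses for all other prefixes itself. Hence $C\in\mathcal C$, and

$$\mathbb E\sum_{i=1}^n\mathrm{gap}_P\big(z_{\tau_i},y_i(C_{<i})\big)\le\epsilon n.$$

The announcements of member $C$ in block $i$ depend on $C$ only through $C_{<i}$. Also, $\tau_i$ is independent of everything drawn before it. So the expected total gap of member $C$ is $b$ times the left side, which is at most $\epsilon T$. The best member does at least as well.

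For general $T$, run the committee for horizon $nT$ and feed it each task $n$ times. Each member announces the average of its $n$ distributions. This divides every total gap by $n$, so the expected regret is at most $\epsilon T$. ∎

### A.2 Proof of Theorem 2(b)

Let $k=\mathsf k(\epsilon)<\infty$, and take a shattered $(\epsilon+\delta)$-gap tree of depth $m$. Draw a path using the edge distributions. Choose a teacher that realizes it, and present its tasks to a committee of size $k$ for horizon $m$. Put

$$Z_j=\sum_{t=1}^m\big(\epsilon+\delta-\ell_t(p_t^j)\big).$$

Since $\ell_t\le\mathrm{gap}_P(z_t,\cdot)$, the guarantee of the committee gives $\mathbb E\max_jZ_j\ge\delta m$.

Given the first $t-1$ edges and the committee's randomness, $p_t^j$ is fixed. Then $\ell_t(p_t^j)\in[0,1]$ has conditional mean at least $\epsilon+\delta$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Z_j}\le e^{\lambda^2m/8}$ for $\lambda>0$. By Lemma 10, $\delta m\le\lambda m/8+(\log k)/\lambda$. Take $\lambda=4\delta$. ∎

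### A.3 Proof of Theorem 2(c)

*Symmetrization.* Take an $n$-round hindsight agent with regret at most $\epsilon n$. Apply one uniformly random permutation of $\mathcal X$ to all instructions and labels before the agent sees them. By symmetry, the guarantee is preserved. The resulting rule $\pi$ is invariant under permutations. So it depends on instructions and labels only through their *pattern*, which records which of them are equal.

*The helper.* Let $b=\lceil n/\delta\rceil$. We build an assisted agent that plays $n$ blocks of length $b$. After block $i$, the helper draws a uniform round $\tau_i$ of the block and a private label $x'_i\sim P(\cdot\mid y_{\tau_i},s_{\tau_i})$. It announces $\tau_i$ and $e_i=\min\{j:x'_j=x'_i\}$.

Let $\phi_i\in[nb]\cup\{\infty\}$ be the first round whose instruction equals $x'_i$. If $\phi_i$ is finite, the helper announces $(i,\phi_i)$ after round $\max\{ib,\phi_i\}$. The triples $(\tau_i,e_i,\phi_i)$ determine all messages. Since $b\le2n/\delta$,

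$$|\mathcal C|\le\big(bn(nb+1)\big)^n\le(2n/\delta)^{4n}.$$

*The agent.* In block $i$, it applies $\pi$ to the history $(z_{\tau_j},y_{\tau_j},x'_j)_{j<i}$ and the current task. To compute the pattern, it presumes that the current instruction differs from each $x'_j$ whose $\phi_j$ has not been announced. Call round $t$ *bad* if this presumption is false. A bad round equals some $\phi_j$, so there are at most $n$ of them.

*Regret.* Let $F$ be the event that some $\tau_i$ is bad, and let $g_t=\mathrm{gap}_P(z_t,y_t)$. Each $\tau_i$ is independent of the play through block $i$. Therefore

$$\Pr(F)\le n/b\le\delta,\qquad \mathbb E\sum_tg_t=b\,\mathbb E\sum_ig_{\tau_i}.$$

Now consider a world for the $n$-round agent $\pi$ that simulates this process. It draws $\tau_i$ at the start of block $i$, forwards that round to $\pi$ and the teacher, and simulates the other rounds itself. The simulation is exact until it forwards a bad round. Gaps are nonnegative, so $\mathbb E[\mathbf 1_{F^c}\sum_ig_{\tau_i}]\le\epsilon n$. The assisted agent thus has regret at most $(\epsilon+\delta)nb$. Apply part (a). ∎

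### A.4 The Lower Bound in Theorem 6

The first term is Theorem 2(a). For the second, take $0<\gamma<\mathsf E(2\epsilon)$, so that $\mathrm{dec}_\gamma>2\epsilon$. Gaps lie in $[0,1]$. Hence there are a task $z=(s,x)$ and a finitely supported prior $\mu$ on $\mathcal P_s$ such that, for every $y$,

$$\mathbb E_\mu\,\mathrm{gap}_M(z,y)\ge2\epsilon,\qquad\mathbb E_\mu\,h^2(M(y),\bar M(y))\le1/\gamma.$$

Let the world repeat $z$ for $n=n_H(\epsilon)$ rounds. Write $Q_M$ and $Q$ for the laws of the run with labels from $M$ and from $\bar M$.

Fix $M$, and put $h_t^2=h^2(M(y_t),\bar M(y_t))$ and $\eta=\epsilon^2/8$. Halt the run just before the label of the first round $t$ with $\sum_{u\le t}h_u^2>\eta$. Let $\Lambda$ be the likelihood ratio of the halted run under $Q_M$ relative to $Q$.

Under $Q$, the quantity $\sqrt\Lambda/\prod(1-h_t^2)$ has mean one, where the product runs over completed rounds. This product is at least $1-\eta$, so $\mathbb E_Q\sqrt\Lambda\ge1-\eta$. The two halted laws are therefore within total variation $\sqrt{2\eta}=\epsilon/2$.

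Let $G_M\in[0,1]$ be the average gap of the responses under $M$. Restricting to runs that do not halt gives

$$\mathbb E_{Q_M}G_M\ge\mathbb E_QG_M-Q(\text{halt})-\epsilon/2.$$

Average over $M\sim\mu$. The law $Q$ does not depend on $M$, so the first term on the right averages to at least $2\epsilon$. By Markov's inequality, the halting probability averages to at most $n/(\gamma\eta)$. Hence $\epsilon\ge3\epsilon/2-n/(\gamma\eta)$, which gives $n\ge\gamma\epsilon^3/16$. ∎

## Appendix B. Regret Bounds for CABIN

### B.1 One Round

**Lemma 8.** *The value of the optimization in line 2 of Algorithm 1 is at most $\mathrm{dec}_\gamma(\mathrm{co}\,\mathcal M_t)$.*

*Proof.* Consider the arrays $(\mu_jM_j(o\mid a))_{j,a,o}$, where $\mu\in\Delta([k])$ and each $M_j$ lies in the closure of $\mathrm{co}\,\mathcal M_t$. They form a compact convex set, on which $\sum_j\mu_j\Phi_t(a,W;M_j,j)$ is linear. By Lemma 11, it suffices to bound the infimum of this sum over $(a,W)$ for each fixed array.

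Let $\bar M=\sum_j\mu_jM_j$, and let $a$ minimize the DEC objective for the prior that puts weight $\mu_j$ on $M_j$. Write $h_j^2=h^2(M_j(a),\bar M(a))$ and $\bar h^2=\sum_j\mu_jh_j^2$. For $\alpha\in(0,1)$, set

$$W(j\mid o)=(1-\alpha)\frac{\mu_jM_j(o\mid a)}{\bar M(o\mid a)}+\alpha\,w_t(j),$$

with $W(\cdot\mid o)=w_t$ if $\bar M(o\mid a)=0$. Then

$$\sqrt{1-\alpha}\,\sum_{j,o}\mu_jM_j(o\mid a)\sqrt{\frac{w_t(j)}{W(j\mid o)}}\ \le\ \sum_j\sqrt{w_t(j)\mu_j}\,(1-h_j^2)\ \le\ \sqrt{1-\bar h^2}\ \le\ 1-\frac{\bar h^2}2 .$$

The middle step uses Cauchy–Schwarz and $(1-h_j^2)^2\le1-h_j^2$. Letting $\alpha\to0$ bounds the infimum by

$$\sum_j\mu_j\Big(\max_{a'}v_{M_j}(a')-v_{M_j}(a)\Big)-\gamma\bar h^2.$$

The DEC objective is continuous in the kernels, so taking the closure does not change its supremum. The last display is thus at most $\mathrm{dec}_\gamma(\mathrm{co}\,\mathcal M_t)$. ∎

**Lemma 9.** *If the vectors $\{v_M:M\in\mathcal M\}$ span at most $m$ dimensions, then $\mathrm{dec}_\gamma(\mathcal M)\le m/(2\gamma)$.*

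*Proof.* Fix $\mu$. Let $a_M$ maximize $v_M$, and draw $a$ from the law of $a_M$, independently of $M$. The matrix

$$G_{M,M'}=\sqrt{\mu(M)\mu(M')}\,\big(v_M(a_{M'})-v_{\bar M}(a_{M'})\big)$$

has rank at most $m$, and its trace is $\mathbb E[v_M(a_M)-v_M(a)]$. Put $u=\mathbb E\,h^2(M(a),\bar M(a))$. Lemma 12 gives $\|G\|_F^2\le2u$. Hence

$$\operatorname{tr}G\le\sqrt m\,\|G\|_F\le\sqrt{2mu}\le\frac m{2\gamma}+\gamma u.$$

The minimum over actions is at most the average over $a$. ∎

### B.2 Proof of Theorem 3 and the Upper Bound in Theorem 6

Let $\mathbb E_t$ condition on the past, the current task and the current announcements. Put $\xi_t^j=\sqrt{w_t(j)/w_{t+1}(j)}$ and $b_t^j=\mathbb E_t\,\xi_t^j$. Suppose that $\mathrm{dec}_\gamma(\mathrm{co}\,\mathcal M_t)\le\beta$ in every round. Applying Lemma 8 to the true kernel gives, for all $j$,

$$\mathbb E_t\,\mathrm{gap}_P(z_t,y_t)\le\mathrm{gap}_P(z_t,p_t^j)+\beta+2\gamma(1-b_t^j).\tag{2}$$

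Each product $\prod_t\xi_t^j/b_t^j$ has mean one. Lemma 10 therefore gives $\mathbb E\max_j\sum_t\log(\xi_t^j/b_t^j)\le\log k$. Moreover,

$$\sum_t\log\xi_t^j=\tfrac12\log\frac{w_1(j)}{w_{T+1}(j)}\ge-\tfrac12\log k.$$

Since $1-b\le-\log b$, we obtain $\mathbb E\max_j\sum_t(1-b_t^j)\le\frac32\log k$.

From the committee's point of view, the world, the teacher and CABIN together form a single world. So its best member has expected total gap at most $\epsilon T$. Sum (2) for that member and take expectations. The expected regret is at most

$$\epsilon T+\beta T+3\gamma\log k.$$

In the hindsight version, take $\beta=\overline{\mathrm{dec}}_\gamma$. In the reward version, the vectors $v_M\in\mathbb R^k$ are images of the vectors $r_P(z_t,\cdot)$ under one linear map. They and their mixtures span at most $\min\{d,k\}$ dimensions. Lemma 9 allows $\beta=\min\{d,k\}/(2\gamma)$, and optimizing $\gamma$ proves Theorem 3.

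Under Assumption 1, $\overline{\mathrm{dec}}_\gamma=\mathrm{dec}_\gamma$. Use a committee at scale $\epsilon/3$, and let $\gamma$ decrease to $\mathsf E(\epsilon/3)$. This gives

$$R_H(T)\le2\epsilon T/3+3\,\mathsf E(\epsilon/3)\log\mathsf k(\epsilon/3),$$

which implies the upper bound in Theorem 6. ∎

### B.3 Proof of Theorem 4

Assume that $D=\mathsf D(\epsilon)$ is finite. Fix a task $z$. By Lemma 12, we can partition $\mathcal P$ into at most $(17/\delta)^d$ cells, within each of which the vectors $r_P(z,\cdot)$ differ by at most $\delta/4$ in sup norm. For a cell $c$, let $\ell_c(y)=\inf_{P\in c}\mathrm{gap}_P(z,y)$. Then

$$\ell_c\le\mathrm{gap}_P(z,\cdot)\le\ell_c+\delta/2\qquad\text{for all }P\in c.$$

We construct an assisted agent that keeps a set $V$ containing the teacher, initially $\mathcal P$. Let $D_V$ be the gap dimension of $V$ at scale $\epsilon$. Given task $z$, call a cell *deep* if $V\cap c$ is nonempty and $D_{V\cap c}=D_V$.

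No distribution over deep cells satisfies $\mathbb E\,\ell_c(y)\ge\epsilon$ for all $y$. Otherwise, place $z$ at a root, label its edges with these vectors, and attach below each edge a tree of depth $D_V$ shattered by $V\cap c$. The result would be a tree of depth $D_V+1$ shattered by $V$.

By Lemma 11, some $p\in\Delta(\mathcal Y)$ therefore has $\ell_c(p)<\epsilon$ for every deep cell. The agent draws its response from $p$, or responds arbitrarily if no cell is deep. The helper stays silent if the teacher's cell is deep. Otherwise it names the cell $c$, and the agent replaces $V$ by $V\cap c$.

Every such message lowers $D_V$, so there are at most $D$ of them. Whether a round is silent is determined before the response, and a silent round has expected gap at most $\epsilon+\delta/2$. The regret over $n$ rounds is thus at most $(\epsilon+\delta/2)n+D$.

If $D=0$, there is only one message sequence. Otherwise take $n=\lceil2D/\delta\rceil\le3D/\delta$. The regret is at most $(\epsilon+\delta)n$, and

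$$|\mathcal C|\le\sum_{i\le D}\binom ni\Big(\frac{17}\delta\Big)^{di}\le\Big(\frac{en}D\Big)^D\Big(\frac{17}\delta\Big)^{dD}\le\Big(\frac{17}\delta\Big)^{(d+1)D}.$$

In both cases Theorem 2(a) completes the proof. ∎

## Appendix C. Proof of Proposition 7

**(a)** Let $L=\lfloor r\log q/\log K\rfloor$ and $\alpha=8\epsilon$. Take $\mathcal S=[L]$, $\mathcal Y=[K]$ and $\mathcal X=\{A,B\}\cup\mathbb F_q^2$. Assign to each $\theta\in[K]^L$ a distinct polynomial $F_\theta$ over $\mathbb F_q$ of degree less than $r$. Teacher $\theta$ outputs

- $(u,F_\theta(u))$ for a uniform $u\in\mathbb F_q$, with probability $1/2$;
- $A$, with probability $1/4+\alpha\mathbf 1\{y=\theta_s\}$;
- $B$ otherwise.

Every gap is at most $\alpha$. Until $r$ distinct evaluations have been seen, each round supplies a new one with probability at least $1/4$. A hindsight agent thus identifies $\theta$ within $4r$ rounds in expectation. Its regret is at most $4r\alpha$, so $n_H(\epsilon)\le32r$.

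For reward feedback, draw $\theta$ uniformly, cycle through the contexts, and always give instruction $A$. Consider a round whose context $s$ has been visited $t$ times before. Compare each value of $\theta_s$ with the model in which no response is favored at $s$. We have $\mathrm{KL}(\mathrm{Ber}(\frac14)\,\|\,\mathrm{Ber}(\frac14+\alpha))\le16\alpha^2/3$. The chain rule and the inequalities of Pinsker and Jensen give

$$\Pr(y=\theta_s)\le\frac1K+\sqrt{\frac{8\alpha^2t}{3K}}.$$

This is at most $2/3$ when $t\le K/(96\alpha^2)$. So each of the first $LK/(96\alpha^2)$ rounds has expected gap at least $\alpha/3>2\epsilon$. Finally, $L=\Omega(r\log|\mathcal X|/\log K)$.

**(b)** Use one context and $\mathcal X=[m]\cup\{A,B\}$. Responses are strings over $[m]$ of length at most $r$. Teacher $\theta\in[m]^r$ labels every string of length $i<r$ by $\theta_{i+1}$. It labels $\theta$ by $A$ and every other string of length $r$ by $B$.

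A hindsight agent learns $\theta$ in $r$ rounds, so $n_H(1/4)\le4r$. Under reward feedback, with instruction $A$ and uniform $\theta$, the agent plays $\theta$ in round $t$ with probability at most $t/m^r$. Hence $n_R(1/2)\ge m^r/2$.

**(c)** Let $L=\lfloor\epsilon K/(4\log_2K)\rfloor$ and $r=\lceil3/\epsilon\rceil$. Take $K$ large enough that $L\ge1$ and $\epsilon K\ge4$. For each $\theta\in[K]^L$, draw an independent uniform coloring $u_\theta:[K]\to\{0,1\}$. The probability that some set of size at least $\epsilon K$ is monochromatic under $r$ of these colorings is at most

$$2^K\,(K^L)^r\,2^{-r(\epsilon K-1)}\le2^{K-r\epsilon K/2}<1.$$

Fix colorings for which this does not happen.

The responses are $K$ *needles* and $K$ *probes*. Contexts are pairs $(i,t)\in[L]\times\mathbb N$. A teacher is a pair $(\theta,b)$ with $b\in\{0,1\}^{\mathbb N}$. In context $(i,t)$, it gives label $A$ to needle $\theta_i$ and to each probe $v$ with $u_\theta(v)=b_t$. It gives label $B$ to every other response.

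Consider a shattered $\epsilon$-gap tree of positive depth. Its root cannot have instruction $B$, because a uniform needle then has gap $1/K<\epsilon$ under every teacher. With instruction $A$, some edge from the root has $\ell>0$ on at least $\epsilon K$ probes. These probes are monochromatic for every teacher that realizes a path through this edge. Such teachers therefore involve fewer than $r$ values of $\theta$.

Knowing $\theta$ suffices to respond optimally, so these teachers form a class with $\mathsf k(0)\le r$. Theorem 2(b), applied to the subtree, gives $\mathsf D(\epsilon)\le1+(\log r)/(2\epsilon^2)$.

For the lower bound, draw $\theta$ and $b_1,\dots,b_T$ uniformly. In round $t$, present instruction $A$ and context $(i,t)$, cycling through $i$. The label of a probe is a fair bit, independent of $\theta$ and the past. So at the $j$-th visit to $i$, the agent plays needle $\theta_i$ with probability at most $j/K$. Its expected reward is then at most $1/2+j/(2K)$. For $j\le K/4$, the expected gap is at least $3/8$. Hence $n_H(1/3)>L\lfloor K/4\rfloor$. ∎

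## Appendix D. Useful Lemmas

**Lemma 10.** *If $\lambda>0$ and $\mathbb Ee^{\lambda Z_j}\le e^c$ for all $j\in[k]$, then $\mathbb E\max_jZ_j\le(c+\log k)/\lambda$.*

*Proof.* By Jensen's inequality, $e^{\lambda\mathbb E\max_jZ_j}\le\sum_j\mathbb Ee^{\lambda Z_j}\le ke^c$. ∎

**Lemma 11 (Minimax theorem; Sion, 1958).** *If $\mathcal U,\mathcal V\subseteq\mathbb R^m$ are nonempty and convex, and $\mathcal V$ is compact, then*

$$\inf_{u\in\mathcal U}\max_{v\in\mathcal V}\langle u,v\rangle=\max_{v\in\mathcal V}\inf_{u\in\mathcal U}\langle u,v\rangle.$$

**Lemma 12 (Standard facts).** *The total variation distance between $p$ and $q$ is at most $\sqrt{2h^2(p,q)}$. The unit ball of a $d$-dimensional normed space can be covered by $(1+2/\rho)^d$ balls of radius $\rho$.*
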